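# Each Order of Accuracy in Systematic Generalization Costs a Factor $d$ in Training Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In systematic generalization, an agent trains on finitely many environments and is then deployed in an unknown one. The environments are Markov decision processes with horizon $H$ and $d$ discrete features. Their dynamics factorize over the features and lie within $L_1$-distance $\lambda$ of a shared causal model. The guarantee of Mutti et al. (2023) contains an error term linear in $\lambda$, which they call unavoidable. How much of the error can be removed by training on more environments?

We answer this question for the *excess error*, which is the gap to the best policy that knows the distribution of the environments. With $M$ training environments and $d^k\ll M\ll d^{k+1}$, we determine the minimax excess error up to a universal constant, for every $k\ge1$ and $H\ge(k+2)^2$. It is of order $\binom{H}{k+2}(\lambda/2)^{k+1}$ when $\lambda H\le 1$. For small $\lambda$ and large $\lambda H$, it drops from $\Omega(H)$ to $o(H)$ at $M=d^{(1+o(1))\lambda H/2}$. The lower bound holds even if the causal model is known, the training class is hand-picked, and one policy is optimal in every environment. We also show that planning in the causal model has excess error at most $\lambda^2H^3$, which is the first level of this hierarchy.

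## 1 Introduction

Environments that obey the same causal laws should let an agent act well in one of them after training in others. Mutti et al. (2023) formalize this idea as *systematic generalization*. They estimate the shared causal transition model from a finite class of environments and plan in it. Their sub-optimality bound is $\epsilon+\epsilon_\lambda$, where $\epsilon$ vanishes with the sample size and $\epsilon_\lambda=2\lambda H^3d_Sn^{2Z+1}$ does not. They attribute $\epsilon_\lambda$ to the lack of samples from the test environment.

The simulation lemma reduces $\epsilon_\lambda$ to $\lambda H^2/2$, but either bound mixes two kinds of loss. Consider a device that gives health advice to a new user. Some loss arises because the device does not know this user's physiology, and no training removes it. Further loss arises because the user's early reactions may predict later ones. The causal model averages such correlations away, whereas a larger population of training users would reveal them. We call this second loss the *excess error*. How small can it be made, and with how many training environments?

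We show that the answer is a staircase. Define
$$\Phi_k(H):=\sum_{m=0}^{H-1}\Pr\big(\mathrm{Bin}(m,\lambda/2)\ge k+1\big).$$
This is the expected time left in the episode after the $(k+1)$-th success of a coin with bias $\lambda/2$. When $\lambda H\le1$, it lies between $\frac12\binom H{k+2}(\lambda/2)^{k+1}$ and $\binom H{k+2}(\lambda/2)^{k+1}$. Our contributions are:

- **(c1)** Planning in the mixture of $O(d^k)$ random environments gives excess error $O(\Phi_k(H))$ for all rewards at once (§4.1).
- **(c2)** No learner goes below $\Omega(\Phi_k(H))$ with $o(d^{k+1})$ environments, however they are selected (§4.2).
- **(c3)** For long horizons, the number of environments has a sharp threshold with exponent $\lambda H/2$ (§4.3).
- **(c4)** Under evenness, the causal planner has excess error at most $\lambda^2H^3$. This is tight when $\lambda H\le1$ (§4.4).

**Table 1.** Summary of the bounds. The first two rows bound the whole sub-optimality, and hence also the excess error.

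| Resource | Excess error | Source |
|---|---|---|
| Causal model | $\le2\lambda H^3d_Sn^{2Z+1}$ | Mutti et al. (2023) |
| Causal model | $\le\lambda H^2/2$ | simulation lemma |
| Causal model | $\le\lambda^2H^3$ | Theorem 7 |
| $d^k\ll M\ll d^{k+1}$ environments | $\Theta(\Phi_k(H))$ | Corollary 5 |
| $M\le2^d/1000$ non-factored environments | $\Omega(\Phi_1(H))$ | Proposition 4 |

## 2 Preliminaries

We write $[a]=\{1,\dots,a\}$, and logarithms are natural.

**Discrete MDPs.** The state space is $\mathcal S=[n]^{d_S}$, the action space is $\mathcal A=[n]^{d_A}$, and $\mathcal X=\mathcal S\times\mathcal A$. An episode starts from $s_1\sim\mu$ and visits $x_1,\dots,x_H\in\mathcal X$. It collects $\sum_h r(x_h)$ for a reward $r:\mathcal X\to[0,1]$.

For a transition model $P$, let $P_j(\cdot|x)$ be the marginal law of the $j$-th feature of the next state. The model is *factored* if $P(y|x)=\prod_jP_j(y[j]\,|\,x)$. We set $\|P-P'\|=\max_x\|P(\cdot|x)-P'(\cdot|x)\|_1$.

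**Graphs.** The dependency graph of $P$ has an edge $(z,j)$ when $P_j(\cdot|x)$ depends on $x[z]$. It is *$Z$-sparse* if all in-degrees are at most $Z$.

**Policies.** A policy $\pi$ may be randomized and may depend on the history of the current episode. Its expected return under $P$ is $V^\pi_P$. Coupling two processes one transition at a time shows that their laws of $(x_1,\dots,x_h)$ are within $L_1$-distance $(h-1)\|P-P'\|$. This gives the simulation lemma (Kearns and Singh 2002):
$$|V_P^\pi-V_{P'}^\pi|\le H^2\|P-P'\|/4.\tag{1}$$

## 3 Problem Formulation

A *universe* $\mathbb U$ is a countable set of environments $\theta$. They share $\mathcal S,\mathcal A,\mu,H$ and have their own transition models $P_\theta$. The *causal structure* $\mathcal G$ is the intersection of their dependency graphs. The *causal transition model* $P_{\mathcal G}$ is a factored model whose dependencies lie in $\mathcal G$.

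The test environment is drawn from an unknown distribution $\rho$ on $\mathbb U$ and stays fixed during the episode. Write $V^\pi_\theta=V^\pi_{P_\theta}$, $V^*_\theta=\max_\pi V^\pi_\theta$ and $J(\pi)=\mathbb E_{\theta\sim\rho}V^\pi_\theta$.

**Definition 1 (Excess error).** $\mathrm{Exc}(\pi):=\max_{\pi'}J(\pi')-J(\pi)$.

The expected sub-optimality then splits as
$$\mathbb E_\theta[V^*_\theta-V^\pi_\theta]=\Big(\mathbb E_\theta V_\theta^*-\max_{\pi'}J(\pi')\Big)+\mathrm{Exc}(\pi).$$
The first term is exactly the part that no training can remove.

### 3.1 Structure of the Transition Dynamics

The following two assumptions come from Mutti et al. (2023), who impose the second on every target environment in their main theorem.

**Assumption 1 ($\lambda$-sufficiency).** For some $\lambda\in(0,1]$, every $\theta\in\mathbb U$ has $\|P_\theta-P_{\mathcal G}\|\le\lambda$.

**Assumption 2 (Factorization).** Every $P_\theta$ is factored.

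They also take $\mathcal G$ to be $Z$-sparse and the target environment to be $2Z$-sparse. We use sparsity only to estimate transition models from samples.

### 3.2 Training Environments

The learner sees a *class* of $M$ environments from $\mathbb U$. A class is *diverse* if its dependency graphs intersect to $\mathcal G$. It is *even* if the uniform distribution on it satisfies the next condition.

**Assumption 3 (Evenness).** $\mathbb E_{\theta\sim\rho}P_{\theta,j}(\cdot|x)=P_{\mathcal G,j}(\cdot|x)$ for all $j$ and $x$.

This is the evenness condition of Mutti et al. (2023), with their environment-specific factors read as ratios of marginals.

## 4 Sample Complexity Analysis

We first give upper and lower bounds on the number of environments (§4.1, §4.2) and combine them (§4.3). We then locate the causal planner in the resulting hierarchy (§4.4). All proofs are in Appendix A.

### 4.1 Upper Bound on the Number of Environments

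The algorithm keeps the training environments separate instead of averaging their transition models. It does not need to know $P_{\mathcal G}$, $\lambda$ or $k$.

> **Algorithm 1: Empirical Mixture Planning**
>
> **Input:** independent environments $\theta_1,\dots,\theta_M\sim\rho$, accuracy $\epsilon'\ge0$, reward $r$
>
> 1. For each $i$, obtain a model $\widehat P_i$ with $\|\widehat P_i-P_{\theta_i}\|\le\epsilon'$.
> 2. Compute $\widehat\pi\in\arg\max_\pi\frac1M\sum_iV^\pi_{\widehat P_i}$.
>
> **Output:** $\widehat\pi$

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $k\ge1$ be an integer, and let $\delta\in(0,1)$. Set*
$$D=k+\lambda Hd_Sn,\qquad \ell=H(d_S+d_A)\log n+\log(1/\delta).$$
*With probability at least $1-\delta$, simultaneously for all rewards, Algorithm 1 satisfies*
$$\mathrm{Exc}(\widehat\pi)\le4e\,\Phi_k(H+k)+9H^2\sqrt{\frac{e^{k+1}D^{k-1}(D+k\ell)}{M}}+\frac{H^2\epsilon'}2 .$$

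There are doubly exponentially many deterministic policies, and likelihood ratios between environments can be infinite. A direct uniform convergence argument therefore does not give this bound.

Our proof rests on a structural fact. At a cost of $e\,\Phi_k(H+k)$ in value, the trajectory law of *every* environment is dominated by one measure. That measure is a weighted sum of copies of the causal model, each subjected to at most $k$ hard interventions on single features. Its total mass is at most $e^{k+1}D^k$, and this mass controls the number of environments.

The first step of the algorithm has a polynomial cost that does not depend on $k$.

**Lemma 2.** *Let $P$ have a $2Z$-sparse dependency graph. With $\widetilde O(Zd_S^2n^{8Z+2}/\epsilon'^2)$ calls to a generative model of $P$, one can find $\widehat P$ such that $\|\widehat P-\bigotimes_jP_j\|\le\epsilon'$ with probability $1-\delta'$. The notation hides logarithms of $d_S,d_A,n$ and $1/\delta'$.*

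### 4.2 Lower Bound on the Number of Environments

Here a *learner* is any map from a random seed and a set of exact transition models to a policy.

**Theorem 3.** *Let $k\ge1$, $\lambda\in(0,1]$, $H\ge k+2$, $n=2$ and $d_S=d_A=d\ge16k^4$. Suppose that*
$$1\le M\le\frac d{500}\Big(\frac d{8k^2}\Big)^k .$$
*There are a $3$-sparse $\mathcal G$, a model $P_{\mathcal G}$ and a reward $r$, all known to the learner, with the following property. For every learner there is a finite universe $\mathbb U$, with $\rho$ uniform on $\mathbb U$, such that:*

1. *Assumptions 1–3 hold, every environment is $4$-sparse, and $\mathbb U$ contains a diverse and even class of size at most $d$.*
2. *One deterministic stationary Markov policy is optimal in every environment of $\mathbb U$.*
3. *With probability at least $0.99$ over the seed, on every class of at most $M$ environments of $\mathbb U$, the learner's output satisfies*
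$$\mathbb E_\theta[V_\theta^*-V_\theta^{\widehat\pi}]=\mathrm{Exc}(\widehat\pi)\ge\Phi_k(H)/8 .$$

Item 3 covers classes that are diverse and even by design. It also covers random sampling and active selection of the class, a problem that Mutti et al. (2023) leave open. Since $K$ calls to generative models touch at most $K$ environments, it bounds the number of transitions too.

By item 2, the unavoidable part of the error is zero in these universes. The bound therefore also applies to the worst-case criterion of the original paper, on tasks where that criterion can be met exactly.

For example, let $\lambda H\ge8$ and $k=\lfloor\lambda H/4\rfloor-1$. Then $\Phi_k(H)\ge H-2(k+1)/\lambda\ge H/2$. For large $d$, sub-optimality below $H/16$ requires $d^{\Omega(\lambda H)}$ environments, so no sample size polynomial in $d$ and $H$ suffices.

Without Assumption 2, the polynomial bounds of Theorem 1 fail.

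**Proposition 4.** *If the environments need not be factored, Theorem 3 holds for $k=1$ with any $d\ge4$ and $1\le M\le2^d/1000$, apart from the size bound in item 1.*

### 4.3 The Minimax Excess Error

Consider all instances $(\mathbb U,\rho,r)$ with $n=2$, $d_S=d_A=d$ and $3$-sparse $\mathcal G$ that satisfy Assumptions 1–3. Let $\mathcal E^*$ be the minimax expected excess error over these instances, for a learner given $r$ and the models of $M$ independent draws from $\rho$.

**Corollary 5.** *Fix $k\ge1$, $\lambda\in(0,1]$ and $H\ge(k+2)^2$. Suppose that $M/d^k\to\infty$ and $M/d^{k+1}\to0$ as $d\to\infty$. Then, for all large $d$,*
$$\tfrac19\,\Phi_k(H)\le\mathcal E^*\le30\,\Phi_k(H).$$

Between two consecutive integer powers of $d$, additional environments thus gain at most a universal constant factor.

**Corollary 6.** *Fix $\gamma\in(0,1)$ and let $M=\lceil d^\alpha\rceil$. Let first $d\to\infty$, and then $\lambda\to0$ with $\lambda H\to\infty$.*

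- *If $\alpha=(1+\gamma)\lambda H/2$, then $\mathcal E^*/H\to0$.*
- *If $\alpha=(1-\gamma)\lambda H/2$, then $\liminf\mathcal E^*/H\ge\gamma/9$.*

These results are tight in the number of environments. For the number of transitions, Lemma 2 leaves a gap of $\widetilde O(d^2)$ in sparse environments, whatever the value of $k$. Like Mutti et al. (2023), we do not account for the computational cost of planning.

### 4.4 Excess Error of the Causal Transition Model

Under evenness, the first level of the hierarchy requires only the causal model and a Markov policy.

**Theorem 7.** *Let Assumptions 1–3 hold, and let $\|\widehat P-P_{\mathcal G}\|\le\epsilon'$. For every reward, an optimal policy $\widehat\pi$ of $\widehat P$ satisfies*
$$\mathrm{Exc}(\widehat\pi)\le\lambda^2H^3+H^2\epsilon'/2 .$$

Lemma 2, applied to the mixture of an even class, provides such a $\widehat P$. The bound has no dependence on $d_S$, although evenness constrains only single-feature marginals.

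By Theorem 3 with $k=1$, the order $\lambda^2H^3$ is optimal when $\lambda H\le1$ and $H\ge3$. It remains optimal for every learner with $o(d^2)$ environments. The causal model is therefore the right learning target up to that budget, and Theorem 1 improves on it beyond that budget.

## 5 Related Work

**Causal and Factored RL.** The setting and assumptions are those of Mutti et al. (2023), who prove no lower bound. Lu et al. (2024) learn a single approximately factored MDP, with a bias governed by the approximation error. They do not consider a population of environments. We know of no earlier guarantee for systematic generalization beyond first order in $\lambda$.

**Number of Training Tasks.** The excess error is the usual criterion in Bayesian and meta RL. The bound of Tamar, Soudry, and Zisselman (2022) is exponential in the horizon and needs bounded likelihood ratios between environments. The bound of Rimon, Tamar, and Adler (2022) is exponential in the dimension of the task distribution. Both papers also give bounds for finite universes, which grow with the size of the universe. Ye et al. (2023) use the metric entropy of the Markov policies, which is exponential in $d$ here. Theorem 1 is polynomial in $d$ and $H$ at each level $k$, allows arbitrary $\rho$, and has the optimal exponent of $d$.

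**Hardness of Generalization.** Malik, Li, and Ravikumar (2021) show that generalization can be intractable even for close environments with a common optimal policy. They do not assume factored dynamics, and Proposition 4 is in the same spirit. Theorems 1 and 3 quantify how much of this hardness remains under factorization.

**Latent MDPs.** Algorithm 1 plans in a latent MDP (Kwon et al. 2021). Higher-order moments also govern learning in reward-mixing MDPs (Kwon et al. 2022), where the relevant order is set by the number of contexts and the horizon. Planning in the mean model is a known heuristic for multi-model MDPs (Steimle, Kaufman, and Denton 2021). Theorem 7 gives a second-order guarantee for the product of the mean marginals.

**Techniques.** Approximating a mixture by a random sub-mixture after truncating likelihood ratios is the soft-covering method (Wyner 1975; Han and Verdú 1993). Our truncation restarts a sequential likelihood-ratio test (Wald 1945), and our concentration step follows Yurinskii (1976). The lower bound uses the secret-sharing scheme of Shamir (1979).

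## References

- Freedman, D. 1975. On tail probabilities for martingales. *Annals of Probability* 3.
- Han, T. S.; and Verdú, S. 1993. Approximation theory of output statistics. *IEEE Trans. Inf. Theory* 39.
- Kearns, M.; and Singh, S. 2002. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49.
- Kwon, J.; Efroni, Y.; Caramanis, C.; and Mannor, S. 2021. RL for latent MDPs: Regret guarantees and a lower bound. arXiv:2102.04939.
- Kwon, J.; Efroni, Y.; Caramanis, C.; and Mannor, S. 2022. Reward-mixing MDPs with a few latent contexts are learnable. arXiv:2210.02594.
- Lu, C.; Shi, L.; Chen, Z.; Wu, C.; and Wierman, A. 2024. Overcoming the curse of dimensionality in reinforcement learning through approximate factorization. arXiv:2411.07591.
- Malik, D.; Li, Y.; and Ravikumar, P. 2021. When is generalizable reinforcement learning tractable? arXiv:2101.00300.
- Mutti, M.; De Santi, R.; Rossi, E.; Calderon, J. F.; Bronstein, M.; and Restelli, M. 2023. Provably efficient causal model-based reinforcement learning for systematic generalization. *AAAI*. arXiv:2202.06545.
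- Rimon, Z.; Tamar, A.; and Adler, G. 2022. Meta reinforcement learning with finite training tasks: A density estimation approach. *NeurIPS*. arXiv:2206.10716.
- Shamir, A. 1979. How to share a secret. *Communications of the ACM* 22.
- Steimle, L.; Kaufman, D.; and Denton, B. 2021. Multi-model Markov decision processes. *IISE Transactions* 53.
- Tamar, A.; Soudry, D.; and Zisselman, E. 2022. Regularization guarantees generalization in Bayesian reinforcement learning through algorithmic stability. *AAAI*.
- Wald, A. 1945. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics* 16.
- Wyner, A. 1975. The common information of two dependent random variables. *IEEE Trans. Inf. Theory* 21.
- Ye, H.; Chen, X.; Wang, L.; and Du, S. S. 2023. On the power of pre-training for generalization in RL: Provable benefits and hardness. *ICML*. arXiv:2210.10464.
- Yurinskii, V. 1976. Exponential inequalities for sums of random vectors. *Journal of Multivariate Analysis* 6.

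## A Proofs

Throughout, $Q=P_{\mathcal G}$ and $t=\lambda/2$. Thus $P_\theta(\cdot|x)$ and $Q(\cdot|x)$ are within total variation distance $t$. For a history $\omega=(x_1,\dots,x_h)$, put
$$\pi(\omega)=\mu(s_1)\prod_{i\le h}\pi(a_i\,|\,x_1,\dots,x_{i-1},s_i).$$

Let $U^\pi_\omega(y)\in[0,H-h]$ be the expected reward of $\pi$ from step $h+1$ onward under $Q$, given $\omega$ and $s_{h+1}=y$. For any transition law $R(\cdot|\omega)$, possibly history-dependent,
$$V_R^\pi-V_Q^\pi=\sum_{h=1}^{H-1}\sum_{\omega\in\mathcal X^h}\Pr\nolimits_R^\pi(\omega)\,\big\langle R(\cdot|\omega)-Q(\cdot|x_h),\,U_\omega^\pi\big\rangle.\tag{2}$$
This follows by telescoping over the processes that use $R$ for the first $h$ transitions and $Q$ afterwards.

### Proofs of Section 4.1

Fix $\theta$ and $k$, and let $B=k+1$. We reveal each next state one feature at a time. A *site* $u=(h,j)$ is feature $j$ of transition $h$, and sites are ordered lexicographically. Along a trajectory, set
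$$p_u=P_{\theta,j}(s_{h+1}[j]\,|\,x_h),\qquad q_u=Q_j(s_{h+1}[j]\,|\,x_h).$$

A site $v$ is an *alarm* if $\prod_{u\in I}p_u>B\prod_{u\in I}q_u$. Here $I$ consists of the sites after the previous alarm, or from the start if there is none, up to and including $v$.

The *truncated process* draws each feature from $P_{\theta,j}$ while fewer than $k$ alarms have occurred, and from $Q_j$ afterwards. Denote its transition law by $\widetilde P_\theta(\cdot|\omega)$ and its value by $\widetilde V_\theta^\pi$. We first bound the cost of truncation.

**Lemma A.1.** *For every policy and reward, $|V_\theta^\pi-\widetilde V_\theta^\pi|\le e\,\Phi_k(H+k)$.*

*Proof.* Let $\tau_l$ be the index of the transition containing the $l$-th alarm, with $\tau_0=1$. Let $W_l=\tau_l-\tau_{l-1}+1$. Both are $\infty$ if that alarm never occurs. Let $T_1,\dots,T_{k+1}$ be geometric variables with $\Pr(T_l\le i)=1-(1-t)^i$, independent of each other and of the process.

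Condition on the trajectory up to the $(l-1)$-th alarm. Let $a$ and $a'$ be the probabilities of $\{W_l\le i\}$ when the trajectory is continued with $P_\theta$ and with $Q$, respectively. This event is a disjoint union of continuations that end in an alarm. The policy contributes the same factors under both laws, so $a\ge Ba'$.

The event is also determined by at most $i$ transitions, of which the first may be partial. By factorization, the remaining features of that first transition follow marginals of $P_\theta(\cdot|x)$ and $Q(\cdot|x)$. These marginals are within total variation distance $t$. Coupling one transition at a time gives $a-a'\le1-(1-t)^i$. Since $a'\le a/B$,
$$\Pr(W_l\le i\mid\text{past})\le(1+1/k)\Pr(T_l\le i).$$

A nonincreasing function $f\ge0$ that vanishes at large arguments is a nonnegative combination of the indicators $\mathbf 1\{\cdot\le i\}$. For such $f$,
$$\mathbb E[f(W_l)\mid\text{past}]\le(1+1/k)\,\mathbb Ef(T_l).\tag{3}$$

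Now run the true and truncated processes identically through the $k$-th alarm. Couple them maximally on the rest of that transition and on each later one. The probability that they have separated by the end of transition $m$ is at most
$$\Pr(\tau_k+T_{k+1}-1\le m)=\Pr(W_1+\dots+W_k+T_{k+1}\le m+k).$$
Applying (3) for $l=k,\dots,1$ bounds this by
$$(1+1/k)^k\Pr(T_1+\dots+T_{k+1}\le m+k)\le e\Pr\big(\mathrm{Bin}(m+k,t)\ge k+1\big).$$
If they have not separated, their rewards at step $m+1$ agree. Summing over $m=0,\dots,H-1$ proves the lemma. ∎

Next we construct the dominating measure. Let $z$ be a history $\omega$, or a history followed by a next state $(\omega,y)$. Let $I(z)$ be its set of sites, and define
$$\nu_m(z)=B^k\sum_{\sigma\subseteq I(z),\ |\sigma|\le m}t^{|\sigma|}\prod_{u\in I(z)\setminus\sigma}q_u .$$
This quantity does not depend on $\theta$. Also define
$$w_\theta(\omega)=\mathbf 1\{\omega\text{ has fewer than }k\text{ alarms}\}\prod_{u\in I(\omega)}p_u,$$
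$$\Gamma_\theta(\omega,y)=w_\theta(\omega)\big(\widetilde P_\theta(y|\omega)-Q(y|x_h)\big).$$

**Lemma A.2.** *For all $\theta,\omega,y$, we have $w_\theta(\omega)\le\nu_{k-1}(\omega)$ and $|\Gamma_\theta(\omega,y)|\le\nu_k(\omega,y)$. Moreover, for every $\pi$ and $h<H$,*
$$\sum_{\omega\in\mathcal X^h}\pi(\omega)\nu_{k-1}(\omega)\le e^{k+1}kD^{k-1},\qquad\sum_{\omega\in\mathcal X^h}\sum_y\pi(\omega)\nu_k(\omega,y)\le e^{k+1}D^k .$$

*Proof.* Consider the product of the feature probabilities along $z$ under the truncated process. Let $A$ be the set of the first $k$ alarms of $z$, or of all its alarms if there are fewer.

The sites outside $A$ that are drawn from $P_\theta$ form at most $k$ runs. Each run starts at the beginning or just after an alarm, and contains no alarm. Hence $\prod p_u\le B\prod q_u$ on each run. At the sites of $A$ we have $p_u\le q_u+t$. The whole product is therefore at most
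$$B^k\prod_{u\notin A}q_u\prod_{u\in A}(q_u+t)\le\nu_{|A|}(z).$$

This gives $w_\theta(\omega)\le\nu_{k-1}(\omega)$ and $w_\theta(\omega)\widetilde P_\theta(y|\omega)\le\nu_k(\omega,y)$. In addition,
$$w_\theta(\omega)Q(y|x_h)\le\nu_{k-1}(\omega)Q(y|x_h)\le\nu_k(\omega,y).$$
So $\Gamma_\theta(\omega,y)$ is a difference of two numbers in $[0,\nu_k(\omega,y)]$.

For fixed $\sigma$, the weights $\pi(\omega)\,n^{-|\sigma|}\prod_{u\notin\sigma}q_u$ sum to one. Indeed, they are the law of the causal model with the sites of $\sigma$ set uniformly at random. Using $D\ge k$, the total mass of $\pi\nu_m$ is at most
$$B^k\sum_{l\le m}\binom{Hd_S}{l}(tn)^l\le B^k\sum_{l\le m}\frac{D^l}{l!}\le B^k\Big(\frac Dk\Big)^m\sum_{l\ge0}\frac{k^l}{l!}\le e^{k+1}k^{k-m}D^m .$$
Take $m=k-1$ and $m=k$. ∎

We use the following form of the inequality of Freedman (1975). Suppose a martingale starts at zero, has increments bounded by $R$, and has total conditional variance at most $v$. Then its final value exceeds $\sqrt{2v\ell}+\frac23R\ell$ with probability at most $e^{-\ell}$.

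**Proof of Theorem 1.** Fix a history $\omega$ and abbreviate
$$\bar w=\mathbb E_\theta w_\theta(\omega),\qquad b=\nu_{k-1}(\omega),\qquad c=\sum_y\nu_k(\omega,y),$$
$$\Delta_\omega=\frac1M\sum_i\Gamma_{\theta_i}(\omega,\cdot)-\mathbb E_\theta\Gamma_\theta(\omega,\cdot).$$
None of these depends on the policy or the reward. We have $\|\Gamma_\theta(\omega,\cdot)\|_1\le2w_\theta(\omega)$. By Lemma A.2 and Cauchy–Schwarz,
$$\mathbb E\|\Delta_\omega\|_1\le\sum_y\sqrt{\frac{\nu_k(\omega,y)\,\mathbb E_\theta|\Gamma_\theta(\omega,y)|}{M}}\le\sqrt{\frac{2c\bar w}M}.$$

Consider the Doob martingale of $M\|\Delta_\omega\|_1$ with respect to $\theta_1,\dots,\theta_M$. By the triangle inequality, its $i$-th increment has absolute value at most $2w_{\theta_i}(\omega)+2\bar w\le4b$. The conditional variance of this increment is at most $16\,\mathbb E_\theta[w_\theta(\omega)^2]\le16b\bar w$.

There are at most $|\mathcal X|^H=\delta e^\ell$ histories of length less than $H$. By Freedman's inequality, with probability $1-\delta$ all of them satisfy
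$$\|\Delta_\omega\|_1\le\sqrt{\frac{2c\bar w}M}+\sqrt{\frac{32b\bar w\ell}M}+\frac{3b\ell}M.\tag{4}$$

Let $\Lambda=e^{k+1}D^{k-1}(D+k\ell)$. We may assume $M\ge\Lambda$, since otherwise the theorem is trivial. Fix any $\pi$ and $h$. Summing over $\omega\in\mathcal X^h$, we have $\sum\pi(\omega)\bar w\le1$, and Lemma A.2 gives $\sum\pi(\omega)(c+b\ell)\le\Lambda$. On the event (4), Cauchy–Schwarz yields
$$\sum_{\omega\in\mathcal X^h}\pi(\omega)\|\Delta_\omega\|_1\le\sqrt{34\Lambda/M}+3\Lambda/M\le9\sqrt{\Lambda/M}.\tag{5}$$

Apply (2) to the truncated process. A history with at least $k$ alarms contributes nothing, because $\widetilde P_\theta=Q$ there. Any other history has probability $\pi(\omega)w_\theta(\omega)$. Hence
$$\widetilde V_\theta^\pi-V_Q^\pi=\sum_{h<H}\sum_{\omega\in\mathcal X^h}\pi(\omega)\langle\Gamma_\theta(\omega,\cdot),U^\pi_\omega\rangle.$$

The vector $U_\omega^\pi$ does not depend on $\theta$. The entries of $\Delta_\omega$ sum to zero, so $|\langle\Delta_\omega,U^\pi_\omega\rangle|\le\frac H2\|\Delta_\omega\|_1$. By (5), for all $\pi$ and $r$,
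$$\Big|\frac1M\sum_i\widetilde V_{\theta_i}^\pi-\mathbb E_\theta\widetilde V_\theta^\pi\Big|\le\frac92H^2\sqrt{\Lambda/M}.$$
Applying Lemma A.1 to both averages, and then (1), gives
$$\Big|\frac1M\sum_iV_{\widehat P_i}^\pi-J(\pi)\Big|\le2e\,\Phi_k(H+k)+\frac92H^2\sqrt{\Lambda/M}+\frac{H^2\epsilon'}4 .$$
The excess error of the empirical maximizer is at most twice this uniform bound. ∎

**Proof of Lemma 2.** Query independent uniform inputs $X$ and observe the next states $Y$. Let $\eta=\epsilon'/(2d_Sn^{4Z+1})$. There are at most $d_Sn(1+(d_S+d_A)n)^{4Z}$ events of the form $\{X[S]=v,\ Y[j]=y\}$ with $|S|\le4Z$. By Hoeffding's inequality, the stated number of calls estimates all their probabilities within $\eta$, with probability $1-\delta'$.

For each $j$, choose a conditional law $\widehat P_j$ with at most $2Z$ parents that matches these estimates within $\eta$. One exists, namely $P_j$. Taking $S$ to be the union of the two parent sets gives $|\widehat P_j(y|x)-P_j(y|x)|\le2\eta n^{4Z}$ for all $x,y$. Summing over $y$ and $j$ bounds the distance between the two products by $\epsilon'$. ∎

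### Proofs of Section 4.2

**Proof of Theorem 3.** In the construction, each environment slowly leaks shares of a key. The correct action is an arbitrary function of that key.

*Step 1: the environments.* Let $L=2k^2$, and let $F$ be the largest power of two with $LF\le d/2$. Then $F>d/(8k^2)\ge L$. Fix distinct points $e_1,\dots,e_L$ of the field $\mathbb F$ with $F$ elements. Define $p$ by $(1-p)^L=1-t$.

The state contains one *flag* bit for each $(l,v)\in[L]\times\mathbb F$, and two outcome bits, *win* and *lose*. All other state bits are always set to zero, and the initial state is zero. Row $l$ is *marked* if some flag $(l,v)$ equals one. The action bits are $c,c',g_1,\dots,g_{d-2}$.

An environment is a triple $(f,z,b)$. Here $f$ is a polynomial over $\mathbb F$ of degree less than $k$, $z\in[d-2]$ and $b\in\{0,1\}$. Flags and outcome bits keep their values, except as follows.

- **Probe**, $(c,c')=(1,0)$. Each flag $(l,f(e_l))$ is set to one independently with probability $p$.
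- **Clear**, $(c,c')=(1,1)$. All flags are set to zero.
- **Commit**, $c=0$. If both outcome bits are zero, then with probability $t$ one of them is set to one. That bit is *win* if $g_z=b$, and *lose* otherwise.

The model $Q$ differs in two places. A probe sets every flag independently with probability $p/F$. A commit with both outcome bits at zero sets each of them independently with probability $t/2$.

The reward is one if *win* equals one and at least $k$ rows are marked. It is zero otherwise.

Call a table $\xi(f,z)\in\{0,1\}$ *balanced* if $\xi(f+1,z)=1-\xi(f,z)$ for all $f,z$. Since $\mathbb F$ has characteristic two, such a table consists of $N/2$ free bits, where $N=F^k(d-2)$. Its universe is
$$\mathbb U_\xi=\{(f,z,\xi(f,z))\}_{f,z}.$$
The hypothesis on $M$ implies $M\le N/250$.

*Step 2: item 1.* All these models are factored. In particular, a commit in an environment randomizes at most one bit.

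We have $(1-p/F)^{FL}\ge(1-p)^L=1-t$ and $(1-t/2)^2\ge1-t$. So at every input, $P_\theta$ and $Q$ both put mass at least $1-t$ on the same next state. This gives $\lambda$-sufficiency.

In every environment, the parents of a flag are exactly that flag, $c$ and $c'$. The clear action guarantees the last two dependencies. The parents of an outcome bit are the two outcome bits, $c$ and $g_z$. Intersecting over two values of $z$ removes exactly the edges from the bits $g_z$. Thus $\mathcal G$ is $3$-sparse, the environments are $4$-sparse, and the dependencies of $Q$ lie in $\mathcal G$.

Under the uniform distribution on $\mathbb U_\xi$, each $f(e_l)$ is uniform, and $b$ is uniform given $z$. This proves evenness. The same holds for the $2F\le d$ environments with $f$ constant and $z\in\{1,2\}$, which also form a diverse class.

*Step 3: item 2.* Generate the transitions from two independent sequences that do not depend on the environment. The $i$-th probe uses a random set $R_i\subseteq[L]$, which contains each row independently with probability $p$. The $i$-th commit uses a coin $\zeta_i$ of bias $t$. Put
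$$T=\min\{i:|R_1\cup\dots\cup R_i|\ge k\}+\min\{i:\zeta_i=1\}.$$
No policy is rewarded before it has taken $T$ actions, so every return is at most $(H-T)_+$.

Let $\pi_\xi$ probe until $k$ rows are marked, interpolate $f$ from the flags, and then always commit with $g=\xi(f,\cdot)$. This policy is deterministic, stationary and Markov. It earns $(H-T)_+$ in every environment of $\mathbb U_\xi$. It is therefore optimal in all of them, with value
$$\bar V=\mathbb E(H-T)_+=\sum_{m=0}^{H-1}\Pr(T\le m).$$

Let $\beta=1-(k-1)/L$. While fewer than $k$ rows are marked, at least $\beta L$ rows are unmarked. A probe then marks a new row with probability at least $1-(1-t)^\beta\ge\beta t$. A commit succeeds with probability $t\ge\beta t$. At most $k+1$ such successes are needed, so
$$\Pr(T\le m)\ge\Pr(\mathrm{Bin}(m,\beta t)\ge k+1)\ge\beta^{k+1}\Pr(\mathrm{Bin}(m,t)\ge k+1).$$
The last step follows by retaining each success independently with probability $\beta$. Since $\beta^{k+1}\ge1-(k^2-1)/L\ge\frac12$, we obtain $\bar V\ge\Phi_k(H)/2>0$.

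*Step 4: a fixed policy fails on almost every table.* Run any policy $\pi$ in $(f,z,0)$ and in $(f,z,1)$ with the same randomness. The two runs agree until an outcome bit is set. At that moment one run sets *lose*, and it is never rewarded. Hence
$$V^\pi_{(f,z,0)}+V^\pi_{(f,z,1)}\le\bar V.\tag{6}$$

Draw a balanced $\xi$ uniformly at random. Then $J(\pi)$ is an average of $N/2$ independent variables, one for each pair $\{(f,z),(f+1,z)\}$. Each lies in $[0,\bar V]$ and has mean at most $\bar V/2$ by (6). Hoeffding's inequality gives
$$\Pr\nolimits_\xi\big(J(\pi)\ge3\bar V/4\big)\le e^{-N/16}.\tag{7}$$

*Step 5: item 3.* Fix the seed. There are $2N$ triples $(f,z,b)$. Over all tables and all classes of size at most $M$, the number of policies that the learner can output is therefore at most
$$(2eN/M)^M\le(500e)^{N/250}\le e^{N/32}.$$

By (7), all these policies have excess error at least $\bar V/4\ge\Phi_k(H)/8$, except with probability $e^{-N/32}$ over $\xi$. This probability is below $0.01$, because $N\ge250$. Averaging over the seed yields a single $\xi$ for which item 3 holds. ∎

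To cover sampled or actively selected classes, include in the seed all the randomness used to pick indices $(f,z)$ and to simulate transitions. Its law does not depend on $\xi$. The entire run can be replayed from this seed and the set of environments touched, so the procedure is a learner in the above sense.

**Proof of Proposition 4.** Replace the flags by a single flag and a register of $d-3$ bits. Let the key $f$ range over $\{0,1\}^{d-3}$. Commits are unchanged, and every action with $c=1$ is a probe.

If the flag is zero, a probe sets it to one and writes $f$ in the register with probability $t$. With the remaining probability, the probe leaves the flag at zero and redraws the register uniformly. If the flag is one, a probe does nothing. Under $Q$, a probe with the flag at zero sets the flag with probability $t$ and independently redraws the register. The reward is one when both the flag and *win* equal one.

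The two probe laws share a component of mass $1-t$, so $\lambda$-sufficiency holds. The flag depends on itself and $c$. Each register bit depends on itself, the flag and $c$. Define balanced tables by pairing $f$ with its complement. Evenness and diversity of $\mathbb U_\xi$ follow as in Step 2.

Step 3 applies with $T$ a sum of two independent geometric variables of parameter $t$, so $\bar V=\Phi_1(H)$. Finally, $N=2^{d-3}(d-2)\ge250M$, so Steps 4 and 5 apply unchanged. ∎

### Proofs of Section 4.3

**Proof of Corollary 5.** The lower bound follows from Theorem 3, since $0.99/8>1/9$.

For the upper bound, we first remove the shift in the horizon. For $m\ge k+1$,
$$\frac{\Pr(\mathrm{Bin}(m,t)\ge k+1)}{\binom m{k+1}}=(k+1)\int_0^ts^k(1-s)^{m-k-1}\,ds ,$$
which is nonincreasing in $m$. The ratio $\Phi_k(H)/\binom H{k+2}$ is the average of these quantities over $m<H$ with weights $\binom m{k+1}$. It is therefore nonincreasing in $H$. For $H\ge(k+2)^2$, this gives
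$$\frac{\Phi_k(H+k)}{\Phi_k(H)}\le\frac{\binom{H+k}{k+2}}{\binom H{k+2}}\le\Big(1+\frac k{H-k-1}\Big)^{k+2}\le e .$$

Apply Theorem 1 with $\epsilon'=0$ and $\delta=\Phi_k(H)/(10H)$. Its second term vanishes as $M/d^k\to\infty$. The expected excess error is thus at most $(4e^2+0.1+o(1))\Phi_k(H)$, and $4e^2+0.1<30$. ∎

**Proof of Corollary 6.** Let $\alpha=(1+\gamma)tH$ and $k=\lceil\alpha\rceil-1$, so that $k<\alpha\le k+1$. Theorem 1 with arbitrarily small $\delta$ gives
$$\limsup_{d\to\infty}\mathcal E^*\le4e\,\Phi_k(H+k)\le4eH\Pr(\mathrm{Bin}(H+k,t)\ge\alpha).$$
This binomial has mean at most $\alpha\big(\frac1{1+\gamma}+t\big)$. By Chebyshev's inequality, the probability vanishes as $t\to0$ and $\alpha\to\infty$.

Now let $\alpha=(1-\gamma)tH$ and $k=\lfloor\alpha\rfloor$. Theorem 3 gives $\liminf_{d\to\infty}\mathcal E^*\ge\Phi_k(H)/9$. The $(k+1)$-th success occurs at expected time $(k+1)/t$. Hence $\Phi_k(H)\ge H-(k+1)/t\ge(\gamma-o(1))H$. ∎

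### Proofs of Section 4.4

We first show that a product distribution is linear in its marginals up to an error that does not depend on the dimension.

**Lemma A.3.** *Let $P=\bigotimes_jP_j$ and $Q=\bigotimes_jQ_j$ satisfy $\|P-Q\|_1\le\lambda\le1/4$. Put $\mathcal L=\sum_j(P_j-Q_j)\otimes\bigotimes_{i\ne j}Q_i$. Then $\|P-Q-\mathcal L\|_1\le5\lambda^2$.*

*Proof.* Let $P^{(m)}=\bigotimes_j\big(Q_j+2^{-m}(P_j-Q_j)\big)$ and $\kappa_m=\|P^{(m)}-Q\|_1$. For a set $A$ of coordinates, consider the signed measure
$$(P^{(m)}_A-Q_A)\otimes(P^{(m)}_{A^c}-Q_{A^c}).$$
Its norm is at most $\kappa_m^2$, because taking marginals does not increase the $L_1$-distance.

For uniformly random $A$, both $P_A^{(m)}\otimes Q_{A^c}$ and $Q_A\otimes P^{(m)}_{A^c}$ have mean $P^{(m+1)}$. Expanding the product and averaging over $A$ gives
$$\big\|(P^{(m)}-Q)-2(P^{(m+1)}-Q)\big\|_1\le\kappa_m^2.\tag{8}$$

Hence $2\kappa_{m+1}\le\kappa_m+\kappa_m^2$, and induction gives $\kappa_m\le(5/8)^m\lambda$. Since $2^m(P^{(m)}-Q)\to\mathcal L$, telescoping (8) yields
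$$\|P-Q-\mathcal L\|_1\le\sum_{m\ge0}2^m\kappa_m^2\le\tfrac{32}7\lambda^2 .\qquad∎$$

**Proof of Theorem 7.** At each input $x$, evenness makes the linear term of Lemma A.3 average to zero. Therefore
$$\|\mathbb E_\theta P_\theta-Q\|\le5\lambda^2.\tag{9}$$
For $\lambda>1/4$, (9) follows directly from Assumption 1.

Apply (2) with $R=P_\theta$. At step $h$, the inner product has absolute value at most $\lambda(H-h)/2$. The laws of $\omega$ under $P_\theta$ and $Q$ are within $L_1$-distance $(h-1)\lambda$. Replacing the first law by the second thus changes the $h$-th term by at most $\lambda^2(h-1)(H-h)/2$.

After this replacement, the term is linear in $P_\theta-Q$. By (9), its mean over $\theta$ has absolute value at most $5\lambda^2(H-h)/2$. For every policy we obtain
$$|J(\pi)-V_Q^\pi|\le\frac{\lambda^2}2\sum_{h=1}^{H-1}(h+4)(H-h)=\frac{\lambda^2H(H-1)(H+13)}{12}\le\frac{\lambda^2H^3}2 .$$

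By (1), it follows that $|J(\pi)-V^\pi_{\widehat P}|\le\lambda^2H^3/2+H^2\epsilon'/4$ for all $\pi$. An optimal policy of $\widehat P$ maximizes $V_{\widehat P}^\pi$ over all history-dependent policies. Its excess error is therefore at most twice this bound. ∎
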